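# Best data-based guarantees of pseudooptimality in the Tikhonov method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raus and Hämarik compute from the data a constant which bounds the error of a Tikhonov approximation relative to the smallest sum of approximation error and propagated noise. We ask how good such a guarantee can be for given data, if arbitrary approximations are allowed and nothing is known about the noise. We prove that the quasi-optimality criterion attains the best constant up to the factor 3. This factor is sharp over all finite parameter sets. Among quadratic spectral functions vanishing at zero parameter, only those equivalent to the quasi-optimality function attain a bounded factor on all finite parameter sets. For compact parameter sets we construct nearly optimal lists of $K$ candidates. For compact operators and noise violating the Picard condition we determine when the best constant is bounded uniformly in the noise level. For noise with independent Gaussian components in the singular basis we obtain a necessary and sufficient criterion for the Muckenhoupt noise condition to hold almost surely. For white noise and geometrically decaying eigenvalues we find the exact asymptotics of the logarithm of the best constant.

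## 1 Introduction

Consider the equation $Au=f_*$, where $A\ne0$ is a bounded linear operator between real Hilbert spaces $H$ and $F$. Its minimum norm solution $u_*$ lies in $H_0:=\mathcal N(A)^\perp$. Only noisy data $f$ are available, and we assume $A^*f\neq0$. Put
$$u_\alpha=(\alpha I+A^*A)^{-1}A^*f,\qquad R_\alpha=\alpha(\alpha I+A^*A)^{-1},\qquad \psi_Q(\alpha)=\alpha\Big\|\frac{du_\alpha}{d\alpha}\Big\|=\|R_\alpha u_\alpha\|>0 .$$
The parameter is taken from a nonempty set $\Omega\subset(0,\infty)$, usually an interval $[\alpha_M,\alpha_0]$ or a geometric grid. The quasi-optimality criterion selects a global minimizer $\alpha_Q$ of $\psi_Q$ on $\Omega$.

If nothing is known about the noise, any $u\in H_0$ may be the exact solution. The sum of the approximation error and the propagated noise, and its best value, are then
$$e_1(\alpha,u)=\|R_\alpha u\|+\|u_\alpha-(I-R_\alpha)u\|,\qquad e_*(u)=\inf_{\alpha\in\Omega}e_1(\alpha,u).$$

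For ill-posed problems, rules which ignore the noise level cannot converge for all noise [1]. Their theory therefore rests on assumptions about the unknown noise and solution. These are Muckenhoupt and regularity conditions in [6, 7, 9] and stochastic models in [2, 5, 8].

Raus and Hämarik [10, 11] proceed differently. They call a parameter pseudooptimal if its error is at most a constant times the minimum of $e_1$. They show that the set $L_{min}$ of local minimizers of $\psi_Q$ on a grid contains such a parameter, with a constant computed from $A$ and $f$ alone. These a posteriori estimates are upper bounds. When the constant is large, they do not tell whether the rule, the estimate or the data are at fault. This leads to our question: *what is the best guarantee that the given data allow, and which rule attains it?*

For a finite nonempty set $X\subset H$, let $\Gamma(X)$ be the least constant $C$ for which
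$$\operatorname{dist}(u,X)\le C\,e_*(u)\qquad\text{for all }u\in H_0,\tag{1}$$
with $\Gamma(X)=\infty$ if there is none. We call $\Gamma(X)$ the *guarantee* of $X$, and write $\Gamma(x)$ for $\Gamma(\{x\})$. The best guarantee with $K$ candidates is
$$\Gamma_K=\inf\{\Gamma(X):\ X\subset H,\ 1\le|X|\le K\}.$$
Here $A$, $f$ and $\Omega$ are fixed, and the candidates need not be Tikhonov approximations. Thus $\Gamma_K$ is a lower bound for every method, including one designed for these particular data.

The paper is organized as follows. In Section 2 we prove $\Gamma(u_{\alpha_Q})\le3\Gamma_1$. In Section 3 we compute $1+\Gamma_K$ up to an absolute factor for compact $\Omega$, and obtain a way to shorten the list $L_{min}$. In Section 4 we show that this kind of optimality characterizes $\psi_Q$ in a wide class of quadratic functions.

In Section 5 we find when $\Gamma_K$ is bounded, for compact $A$ and noise violating the Picard condition. The answer involves the Muckenhoupt condition. Kindermann, Pereverzyev Jr. and Pilipenko [8] showed that, in their noise models, it holds almost surely for polynomially decaying eigenvalues and fails almost surely for geometric decay. For independent Gaussian components we give a criterion valid for arbitrary eigenvalues. For white noise the transition occurs at $\lambda_k=\exp(-k/\ln k)$.

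## 2 Guarantee for a single approximation

The inequalities in Lemma 1 and the upper bound in Lemma 2 come from [10, Section 3]. The equality in Lemma 1 is the source of our lower bounds.

**Lemma 1.** *For all $\alpha>0$ and $u\in H_0$,*
$$\|u_\alpha-u\|\le e_1(\alpha,u),\qquad \psi_Q(\alpha)\le e_1(\alpha,u),\qquad e_1(\alpha,u_\alpha)=2\psi_Q(\alpha).$$

*Proof.* Let $x=R_\alpha u$ and $x'=u_\alpha-(I-R_\alpha)u$. Then
$$u_\alpha-u=x'-x,\qquad R_\alpha u_\alpha=R_\alpha x'+(I-R_\alpha)x.$$
Since $0\le R_\alpha\le I$, both inequalities follow. For $u=u_\alpha\in H_0$ we have $x=x'=R_\alpha u_\alpha$. ∎

Denote
$$\tau(X)=\sup_{\beta\in\Omega}\frac{\operatorname{dist}(u_\beta,X)}{\psi_Q(\beta)}.$$

**Lemma 2.**

1. *For every finite nonempty $X\subset H$ we have $\tau(X)/2\le\Gamma(X)\le1+\tau(X)$.*
2. *If $\beta_1,\dots,\beta_{K+1}\in\Omega$ satisfy*
$$\|u_{\beta_i}-u_{\beta_j}\|\ge t\,\big(\psi_Q(\beta_i)+\psi_Q(\beta_j)\big),\qquad i\ne j,\tag{2}$$
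*then $\Gamma_K\ge t/2$.*

*Proof.* Taking $u=u_\beta$ in (1) and using $e_*(u_\beta)\le2\psi_Q(\beta)$ gives the lower bound. The upper bound holds because, for every $\beta\in\Omega$,
$$\operatorname{dist}(u,X)\le\|u-u_\beta\|+\tau(X)\psi_Q(\beta)\le(1+\tau(X))\,e_1(\beta,u).$$
If $|X|\le K$, two of the elements $u_{\beta_i}$ have a common nearest point in $X$. Their distance is at most $\tau(X)(\psi_Q(\beta_i)+\psi_Q(\beta_j))$. Hence $t\le\tau(X)\le2\Gamma(X)$. ∎

**Theorem 1.** *If $\psi_Q$ attains its minimum on $\Omega$ at $\alpha_Q$, then*
$$\Gamma(u_{\alpha_Q})\le3\,\Gamma_1 .$$
*No smaller factor is valid for all $2\times2$ matrices, all data and all two-point sets $\Omega$.*

*Proof.* Let $x\in H$ with $C=\Gamma(x)<\infty$, and let $u\in H_0$. We apply (1) to $u_{\alpha_Q}$ and to $u$. Lemma 1 gives $\psi_Q(\alpha_Q)\le e_*(u)$, so
$$\|u_{\alpha_Q}-u\|\le\|u_{\alpha_Q}-x\|+\|x-u\|\le2C\psi_Q(\alpha_Q)+Ce_*(u)\le3Ce_*(u).\tag{3}$$

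For sharpness, fix $0<c<1$ and take
$$A=\operatorname{diag}(1,\varepsilon),\qquad y=(4c,1/\varepsilon),\qquad f=Ay,\qquad \Omega=\{1,\varepsilon^3\}.$$
As $\varepsilon\to0$, direct calculation gives
$$\psi_Q(1)\to c,\quad \psi_Q(\varepsilon^3)\to1,\quad e_1(\varepsilon^3,y)\to1,\quad \varepsilon\|u_1-y\|\to1,\quad \varepsilon D\to1,$$
where $D=\|u_1-u_{\varepsilon^3}\|$. Hence $\alpha_Q=1$ for small $\varepsilon$, and the choice $u=y$ in (1) gives $\liminf\varepsilon\Gamma(u_1)\ge1$.

On the other hand, if $u$ has first coordinate $t$, then $e_1(1,u)\ge|t/2|+|2c-t/2|\ge2c$. For $x=(u_1+2u_{\varepsilon^3})/3$, Lemma 1 now yields
$$\|x-u\|\le\Big(1+\frac D{3c}\Big)e_1(1,u),\qquad \|x-u\|\le\Big(1+\frac D{3\psi_Q(\varepsilon^3)}\Big)e_1(\varepsilon^3,u).$$
Thus $\limsup\varepsilon\Gamma_1\le1/(3c)$. It remains to let $c\to1$. ∎

**Remark 1.** The lower bounds in Lemma 2 use only the Tikhonov approximations themselves as possible solutions. Lemma 2 and the inequalities of Theorems 1 and 2 therefore remain true if $H_0$ in (1) is replaced by any subset containing $\{u_\beta:\beta\in\Omega\}$. For $\Omega\subset[\alpha_M,\alpha_0]$, one such subset is the ball of radius $\|u_{\alpha_M}\|$.

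## 3 Guarantee for a list of approximations

If $\Gamma_1$ is large, no single approximation has a good guarantee, and several candidates must be kept. For compact $\Omega$ we select them as follows.

1. Put $\beta_1=\alpha_Q$.
2. Given $X_k=\{u_{\beta_1},\dots,u_{\beta_k}\}$, let $\beta_{k+1}$ maximize $\operatorname{dist}(u_\beta,X_k)/\psi_Q(\beta)$ over $\Omega$. Denote the maximum by $T_k$.

Lemma 2 reduces our problem to a weighted $K$-centre problem. The algorithm and the factor 3 in its analysis are those of Dyer and Frieze [3] for that problem.

**Theorem 2.** *If $\Omega$ is compact, then for every $K\ge1$*
$$T_K/6\le\Gamma_K\le\Gamma(X_K)\le1+T_K\le1+6\Gamma_K .$$

*Proof.* Since $T_K=\tau(X_K)$, only the first inequality needs proof. The sequence $T_k$ is nonincreasing. Let $i<j\le K+1$, and write $\psi_i=\psi_Q(\beta_i)$ and $d=\|u_{\beta_i}-u_{\beta_j}\|$. Since $u_{\beta_i}\in X_{j-1}$,
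$$d\ge T_{j-1}\psi_j\ge T_K\psi_j.$$
We also have $d\ge T_K(\psi_i-\psi_j)$. This is trivial if $\psi_i\le\psi_j$, in particular if $i=1$. Otherwise
$$d\ge\operatorname{dist}(u_{\beta_i},X_{i-1})-\operatorname{dist}(u_{\beta_j},X_{i-1})\ge T_{i-1}(\psi_i-\psi_j)\ge T_K(\psi_i-\psi_j).$$
Adding twice the first estimate to the second gives (2) with $t=T_K/3$. ∎

So if $T_K>6C$, the data themselves prove that no $K$ elements of $H$ have a guarantee of $C$ or better.

**Remark 2.** The algorithm can also shorten $L_{min}$. Let $\Omega$ be a finite grid. Assign to each $\beta\in\Omega$ the local minimizer $m(\beta)$ of its valley, so that $\psi_Q(m(\beta))\le\psi_Q(\beta)$. The a posteriori constant used in [10, Theorem 1] for the whole set $L_{min}$ has the form
$$C_{loc}=1+\max_{\beta\in\Omega}\frac{\|u_{m(\beta)}-u_\beta\|}{\psi_Q(\beta)}.$$
Run the algorithm over $L_{min}$ only, and call the result $X'_K$. The same proof gives $\operatorname{dist}(u_m,X'_K)\le6\Gamma_K\psi_Q(m)$ for $m\in L_{min}$. By the triangle inequality and Lemma 2,
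$$\Gamma(X'_K)\le C_{loc}+6\Gamma_K .$$

## 4 A characterization of the function $\psi_Q(\alpha)$

We now ask which other rules have the property in Theorem 1. In this section $A$ is an invertible matrix and $\lambda_k$ are the eigenvalues of $A^*A$. The numbers $y_k$ are the coordinates of $A^{-1}f$ in a corresponding orthonormal eigenbasis. Many rules minimize a function of the form
$$\Psi(\alpha)^2=\sum_kg(\alpha,\lambda_k)\,y_k^2,\qquad g>0,\qquad\lim_{\alpha\to0}g(\alpha,\lambda)=0\ \text{ for each }\lambda>0,\tag{4}$$
with $g$ independent of $A$, $f$ and $\Omega$. The function $\psi_Q$ corresponds to $g_Q(\alpha,\lambda)=\alpha^2\lambda^2/(\alpha+\lambda)^4$. We assume neither continuity nor scale invariance of $g$.

**Theorem 3.** *For a function (4) the following statements are equivalent.*

1. *There is $L<\infty$ such that $\Gamma(u_{\hat\alpha})\le L\Gamma_1$ for all invertible matrices $A$, all $f\ne0$, all finite $\Omega$ and every minimizer $\hat\alpha$ of $\Psi$ on $\Omega$.*
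2. *There are $c_1,c_2>0$ such that $c_1g_Q\le g\le c_2g_Q$ on $(0,\infty)^2$.*

*Proof.* Statement 2 implies $\psi_Q(\hat\alpha)\le\sqrt{c_2/c_1}\,\psi_Q(\alpha_Q)$. The argument in (3) then gives statement 1 with $L=1+2\sqrt{c_2/c_1}$.

Assume statement 1. Let $\Omega=\{\alpha,\beta\}$ with $\beta\le\alpha/2$, and put $D=\|u_\alpha-u_\beta\|$. For $\gamma\in\Omega$,
$$\frac{\gamma\lambda}{(\gamma+\lambda)^2}\le\frac{\alpha}{\alpha+\lambda}\cdot\frac{\lambda}{\beta+\lambda}\le\frac{2(\alpha-\beta)\lambda}{(\alpha+\lambda)(\beta+\lambda)},$$
so $\psi_Q(\gamma)\le2D$. If $\hat\alpha$ minimizes $\Psi$ and $\alpha'$ is the other point of $\Omega$, Lemma 2 gives
$$\frac D{2\psi_Q(\alpha')}\le\Gamma(u_{\hat\alpha})\le L\,\Gamma(u_{\alpha'})\le L\Big(1+\frac D{\psi_Q(\hat\alpha)}\Big)\le\frac{3LD}{\psi_Q(\hat\alpha)}.$$
With $L_1=36L^2$ this means
$$\psi_Q(\hat\alpha)^2\le L_1\psi_Q(\alpha')^2.\tag{5}$$

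Fix $\alpha,\lambda>0$ and note that $g_Q(\beta,\beta)=1/16$. For all small $\beta$,
$$g_Q(\alpha,\beta)\le\frac1{32L_1},\qquad g_Q(\beta,\lambda)\le\frac{g_Q(\alpha,\lambda)}{2L_1},\qquad g(\beta,\lambda)<g(\alpha,\lambda).$$
For the problem with the single eigenvalue $\beta$, inequality (5) excludes $\hat\alpha=\beta$. Hence
$$\Delta_\beta:=g(\beta,\beta)-g(\alpha,\beta)>0.$$
Now take the two eigenvalues $\lambda,\beta$ and the data
$$y_1^2=1,\qquad y_2^2=s:=\frac{g(\alpha,\lambda)-g(\beta,\lambda)}{\Delta_\beta}.$$
Then $\Psi(\alpha)=\Psi(\beta)$, so (5) holds in both directions. This gives
$$g_Q(\alpha,\lambda)\le\frac{g_Q(\alpha,\lambda)}2+\frac{L_1s}{16},\qquad \frac s{16}\le L_1g_Q(\alpha,\lambda)+\frac s{32},$$
that is, $8/L_1\le s/g_Q(\alpha,\lambda)\le32L_1$. With $h=g/g_Q$ we obtain
$$\frac{h(\alpha,\lambda)}{32L_1}\le\liminf_{\beta\to0}\Delta_\beta\le\frac{L_1}8h(\alpha,\lambda).\tag{6}$$

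The middle term is finite, positive and independent of $\lambda$. Therefore $h(\alpha,\cdot)$ is bounded, and $g(\alpha,\beta)=h(\alpha,\beta)g_Q(\alpha,\beta)\to0$ as $\beta\to0$. The middle term thus equals $\liminf_{\beta\to0}g(\beta,\beta)$, which is also independent of $\alpha$. Now (6) is statement 2. ∎

The discrete quasi-optimality function $\|u_\alpha-u_{q\alpha}\|$ with fixed $0<q<1$ satisfies statement 2. The Hanke–Raus rule [4], the heuristic discrepancy rule and the simplified L-curve rule [9] do not. For them $g/g_Q$ equals $(\alpha+\lambda)/\lambda$, $(\alpha+\lambda)^2/(\alpha\lambda)$ and $(\alpha+\lambda)/\alpha$, respectively.

**Remark 3.** The conclusion is tied to the benchmark $e_1$. For the coarser benchmark $e_2(\alpha,u)=\|R_\alpha u\|+\|f-Au\|/(2\sqrt\alpha)$, the Hanke–Raus function takes over the role of $\psi_Q$ in Theorem 1. It is $\psi_{HR}(\alpha)=\alpha^{-1/2}\|B_\alpha^3f\|$, where $B_\alpha=\alpha^{1/2}(\alpha I+AA^*)^{-1/2}$.

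Put $u_{2,\alpha}=u_\alpha+R_\alpha u_\alpha$. From $\|B_\alpha A\|\le\sqrt\alpha$ and $f-Au_{2,\alpha}=B_\alpha^4f$ we get
$$\|u_{2,\alpha}-u_\alpha\|\le\psi_{HR}(\alpha)\le2e_2(\alpha,u),\qquad e_2(\alpha,u_{2,\alpha})\le\tfrac52\psi_{HR}(\alpha).$$
Suppose that some $x$ has guarantee $C$ relative to $e_2$. Arguing as in (3), the Tikhonov approximation at a minimizer of $\psi_{HR}$ has guarantee at most $2+6C$ relative to $e_2$.

## 5 Data which admit a bounded guarantee

Let $A$ be compact of infinite rank. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $A^*A$, with orthonormal eigenvectors $v_k$. We consider
$$f=Au_*+\delta\eta,\qquad 0\ne u_*\in H_0,\qquad\delta>0 .$$
In this section $y_k=\langle A^*\eta,v_k\rangle/\lambda_k$, and we assume
$$\sum_k\lambda_k^2y_k^2<\infty,\qquad\sum_ky_k^2=\infty.\tag{7}$$
The first condition says that $A^*\eta\in H_0$. The definitions and Lemmas 1 and 2 involve $f$ only through $A^*f$, so white noise is allowed when $\sum\lambda_k<\infty$. The second condition says that the noise violates the Picard condition. It implies $A^*f\neq0$.

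### 5.1 Deterministic noise

Put $u_\alpha^+=(I-R_\alpha)u_*$, $b(\alpha)=\|u_\alpha^+-u_*\|$, $\psi^+(\alpha)=\|R_\alpha u_\alpha^+\|$ and
$$n(\alpha)^2=\sum_k\frac{\lambda_k^2y_k^2}{(\alpha+\lambda_k)^2},\qquad\varphi(\alpha)^2=\sum_k\frac{\alpha^2\lambda_k^2y_k^2}{(\alpha+\lambda_k)^4}.$$
These four functions are positive and continuous, and $b$ is increasing. As $\alpha\to0$ we have $b\to0$ and $n\to\infty$. Moreover,
$$\psi^+\le b\le\|u_*\|,\qquad\varphi\le n,\qquad e_1(\cdot,u_*)=b+\delta n,\qquad|\psi^+-\delta\varphi|\le\psi_Q\le\psi^++\delta\varphi.$$

With $P_m=\sum_{k\le m}y_k^2$ and $U_m=\sum_{k>m}\lambda_k^2y_k^2$, we consider the conditions
$$\sup_m\lambda_m^2P_m/U_m<\infty,\tag{MC}$$
$$\limsup_{\alpha\to0}b(\alpha)/\psi^+(\alpha)<\infty.\tag{R}$$
The first is the Muckenhoupt condition of [6, 7], called $MC_2$ in [9]. The second is the inequality which these works derive from their regularity condition on $u_*$. The "only if" part of the next lemma is standard there.

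**Lemma 3.** *Condition (MC) holds if and only if $n/\varphi$ is bounded as $\alpha\to0$.*

*Proof.* If the supremum in (MC) is $\mu<\infty$ and $\lambda_{m+1}\le\alpha<\lambda_m$, then
$$n(\alpha)^2\le P_m+\alpha^{-2}U_m\le(\mu+1)\alpha^{-2}U_m\le16(\mu+1)\varphi(\alpha)^2.$$
Conversely, let $n^2\le\mu\varphi^2$ on $(0,\lambda_1]$, where $\mu\ge1$. For $\alpha=\lambda_m/\sqrt{8\mu}$,
$$\frac{P_m}4\le n(\alpha)^2\le\mu\Big(\frac{\alpha^2}{\lambda_m^2}P_m+\frac{U_m}{\alpha^2}\Big)=\frac{P_m}8+\frac{8\mu^2U_m}{\lambda_m^2}.$$
This gives (MC). ∎

**Theorem 4.** *Let (7) hold and $\Omega=(0,\alpha_0]$.*

1. *If (MC) fails, then $\Gamma_K=\infty$ for all $K$ and all $\delta>0$.*
2. *If (R) fails, then $\Gamma_K\to\infty$ as $\delta\to0$, for every $K$.*
3. *If both conditions hold, then $\alpha_Q$ exists and $\sup_{\delta>0}\Gamma(u_{\alpha_Q})<\infty$.*

*Proof.* 1. By Lemma 3, $\varphi=o(n)$ along some sequence $\alpha\to0$. Along it $\psi_Q=o(n)$, whereas $\operatorname{dist}(u_\alpha,X)\ge\delta n-O(1)$ for every finite $X$. Hence $\tau(X)=\infty$.

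2\. Given $t>0$, choose $\beta_1,\dots,\beta_{K+1}\in\Omega$ with $b(\beta_i)>3t\psi^+(\beta_i)$ and $b(\beta_{i+1})\le b(\beta_i)/2$. For $i<j$,
$$\|u^+_{\beta_i}-u^+_{\beta_j}\|\ge b(\beta_i)-b(\beta_j)\ge\frac{b(\beta_i)+b(\beta_j)}3>t\big(\psi^+(\beta_i)+\psi^+(\beta_j)\big).$$
By continuity, (2) holds for all small $\delta$, and then $\Gamma_K\ge t/2$.

3\. We use estimates of the kind found in [6, 7]. Choose $\mu\ge1$ with $n\le\mu\varphi$ and $b\le\mu\psi^+$ on $\Omega$. Termwise differentiation gives $-\alpha(n^2)'\ge2\varphi^2\ge2n^2/\mu^2$. Hence
$$n(\theta\alpha)\ge4\mu^2n(\alpha)\qquad\text{for }\theta=(4\mu^2)^{-\mu^2}.$$
If $b(\alpha)\ge2\mu\delta n(\alpha)$, then $\psi_Q(\alpha)\ge b(\alpha)/(2\mu)\ge e_1(\alpha,u_*)/(3\mu)$. Otherwise, since $\alpha\psi_Q(\alpha)$ is increasing,
$$\theta^{-1}\psi_Q(\alpha)\ge\psi_Q(\theta\alpha)\ge\delta n(\theta\alpha)/\mu-b(\alpha)\ge2\mu\delta n(\alpha)\ge\tfrac23e_1(\alpha,u_*).$$
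In both cases $e_1(\alpha,u_*)\le(3\mu/\theta)\psi_Q(\alpha)$. In particular $\psi_Q\to\infty$ as $\alpha\to0$, so $\alpha_Q$ exists. For every $\beta\in\Omega$,
$$\|u_{\alpha_Q}-u_\beta\|\le e_1(\alpha_Q,u_*)+e_1(\beta,u_*)\le(6\mu/\theta)\psi_Q(\beta).$$
Lemma 2 gives $\Gamma(u_{\alpha_Q})\le1+6\mu/\theta$. ∎

An infinite guarantee does not mean that a rule is inaccurate for the true solution. It means that the data cannot exclude solutions for which its error ratio is arbitrarily large.

### 5.2 Gaussian noise

Let the components of $\eta$ in the singular basis be $s_k\xi_k$, where $s_k>0$ and the $\xi_k$ are independent standard normal variables. Then $y_k^2=w_k\xi_k^2$ with $w_k=s_k^2/\lambda_k$. We assume
$$\sum_k\lambda_k^2w_k<\infty,\qquad\sum_kw_k=\infty.\tag{8}$$
Then (7) holds almost surely. Its first sum has finite mean, and $\mathbb E\exp(-\sum y_k^2)=\prod(1+2w_k)^{-1/2}=0$. Put
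$$\bar P_m=\sum_{k\le m}w_k,\qquad\bar U_m=\sum_{k>m}\lambda_k^2w_k,\qquad r_m=\frac{\bar U_m}{\lambda_m^2w_m}.$$
We need two standard Chernoff bounds.

**Lemma 4.** *Let $Z=\sum a_k\xi_k^2$ be a finite sum with $0\le a_k\le1/\nu$. If $\sum a_k\le1$, then $\mathbb P(Z\ge t)\le e^{-\nu(t-2)/4}$. If $\sum a_k=1$, then $\mathbb P(Z\le\varepsilon)\le(e\varepsilon)^{\nu/2}$ for $\varepsilon>0$.*

*Proof.* In the first case $\mathbb Ee^{\nu Z/4}=\prod(1-\nu a_k/2)^{-1/2}\le e^{\nu/2}$. In the second case $1+\nu a_k/\varepsilon\ge(1+1/\varepsilon)^{\nu a_k}$, so $\mathbb Ee^{-\nu Z/(2\varepsilon)}\le\varepsilon^{\nu/2}$. Markov's inequality gives both claims. ∎

**Theorem 5.** *Let (8) hold. Condition (MC) holds almost surely if*
$$\sup_m\lambda_m^2\bar P_m/\bar U_m<\infty\tag{9}$$
*and*
$$\sum_me^{-cr_m}<\infty\quad\text{for some }c>0.\tag{10}$$
*If (9) or (10) fails, then (MC) fails almost surely. In that case, for $\Omega=(0,\alpha_0]$, almost surely $\Gamma_K=\infty$ for all $K$, $u_*$ and $\delta$.*

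*Proof.* Let $S=\sup_m\lambda_m^2P_m/U_m$. Since $P_m\to\infty$, the event $\{S<\infty\}$ is a tail event up to a null set. Its probability is therefore 0 or 1.

*Necessity of (9).* We have $\mathbb EP_m^2\le3\bar P_m^2$, so the Paley–Zygmund inequality gives $\mathbb P(P_m\ge\bar P_m/2)\ge1/12$. Markov's inequality gives $\mathbb P(U_m\le2\bar U_m)\ge1/2$. These two events are independent. If (9) fails, then $\mathbb P(S>t)\ge1/24$ for every $t$, and so $S=\infty$ almost surely.

*Necessity of (10).* As in [8], we use a stopping time. Suppose that (10) fails and fix $t>0$. There is $c_0>0$ with $\mathbb P(\xi_m^2>x)\ge c_0e^{-x}$ for all $x\ge0$. By the second Borel–Cantelli lemma, almost surely there is a first index $m^*$ with $\xi_{m^*}^2>tr_{m^*}$.

The event $\{m^*=m\}$ is independent of $U_m$. Hence $U_{m^*}\le2\bar U_{m^*}$ with probability at least $1/2$. On this event $S\ge\xi_{m^*}^2/(2r_{m^*})>t/2$. Again $S=\infty$ almost surely.

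*Sufficiency.* Assume (9) and (10). For a finite nonempty index set $I$ put $\rho(I)=\min_{k\in I}r_k$. For disjoint sets $I_j$, condition (10) gives
$$\sum_je^{-c\rho(I_j)}<\infty.\tag{11}$$

We first bound $P_m$ from above. The sequence
$$V_m=\bar P_m+\bar U_m/\lambda_m^2=\sum_kw_k\min(1,\lambda_k^2/\lambda_m^2)$$
is nondecreasing and unbounded. Consider the nonempty sets $I_j=\{m:2^{j-1}<V_m\le2^j\}$, $j\in\mathbb Z$. The weights $a_k=2^{-j}w_k$, $k\in I_j$, have sum at most 1. They satisfy $a_k\le1/\rho(I_j)$, because $w_k\le V_k/r_k$. By Lemma 4,
$$\mathbb P\Big(2^{-j}\sum_{k\in I_j}y_k^2\ge2+4c\Big)\le e^{-c\rho(I_j)}.$$
By (11) and the Borel–Cantelli lemma, these normalized sums are almost surely bounded by some finite $Y$. Summing over the blocks and using (9), we obtain
$$P_m\le4YV_m=O(\bar U_m/\lambda_m^2).\tag{12}$$

We next bound $U_m$ from below. By (10), there is $m_0$ with $r_m\ge1$ for $m>m_0$. For these $m$ we have $\bar U_{m-1}=(1+1/r_m)\bar U_m\le2\bar U_m$. Let $m_{j+1}$ be the first index with $\bar U_{m_{j+1}}\le\bar U_{m_j}/2$. Then $\bar U_{m_{j+1}}\ge\bar U_{m_j}/4$.

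On $I_j'=\{m_j+1,\dots,m_{j+1}\}$ take the weights
$$a_k=\frac{\lambda_k^2w_k}{\bar U_{m_j}-\bar U_{m_{j+1}}}\le\frac2{r_k},$$
whose sum is 1. Lemma 4 with $\nu=\rho(I'_j)/2$ and $\varepsilon=e^{-1-4c}$ gives
$$\mathbb P\Big(\sum_{k\in I'_j}a_k\xi_k^2\le\varepsilon\Big)\le e^{-c\rho(I'_j)}.$$
By (11), almost surely $U_{m_j}\ge\varepsilon\bar U_{m_j}/2$ for all large $j$. For $m_{j-1}<m\le m_j$ it follows that $U_m\ge U_{m_j}\ge\varepsilon\bar U_m/8$. Together with (12) this gives $S<\infty$. ∎

**Corollary.** *Let the noise be white ($s_k=1$), and let $\lambda_k=\exp(-k/(\ln k)^\gamma)$ for large $k$, where $\gamma>0$. Then (MC) holds almost surely if $\gamma\ge1$ and fails almost surely if $\gamma<1$.*

*Proof.* The Stolz–Cesàro theorem gives $\bar U_m\sim\lambda_m(\ln m)^\gamma$ and $\bar P_m\sim\lambda_m^{-1}(\ln m)^\gamma$. Thus (9) holds and $r_m\sim(\ln m)^\gamma$. Condition (10) holds exactly when $\gamma\ge1$. ∎

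### 5.3 Geometrically decaying eigenvalues

On an interval $[\alpha_M,\alpha_0]$ with $\alpha_M>0$ every guarantee is finite. The experiments in [10] associate the failure of the quasi-optimality criterion with a large ratio $\Lambda$ of consecutive eigenvalues. For constant ratio we determine how $\Lambda$ limits the guarantee of every method.

**Theorem 6.** *Let $\lambda_k=\Lambda^{-k}$ with $\Lambda>1$, let the noise be Gaussian white noise, and let $\Omega=[\alpha_M,\alpha_0]$. For fixed $u_*$, $\delta$, $\alpha_0$ and $K$, almost surely*
$$\ln\Gamma_K\sim\sqrt{\tfrac13\,\ln\Lambda\cdot\ln\ln(1/\alpha_M)}\qquad\text{as }\alpha_M\to0 .$$
*The same asymptotics holds for $\ln\Gamma(u_{\alpha_Q})$.*

*Proof.* Put $d_i=\Lambda^{-i}$ for $i\ge0$ and $d_i=\Lambda^{3i}$ for $i<0$. Define
$$N_m=\sum_{k\ge1}\Lambda^{-|k-m|}\xi_k^2,\qquad\Phi_m=\sum_{k\ge1}d_{k-m}\xi_k^2.$$
For $\lambda_{m+1}\le\alpha\le\lambda_m$, termwise comparison gives
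$$n(\alpha)^2\asymp\Lambda^mN_m,\qquad\varphi(\alpha)^2\asymp\Lambda^m\Phi_m,\tag{13}$$
with constants depending only on $\Lambda$. Almost surely $\xi_k^2=O(\ln(k+1))$. The constants in the estimates which use this bound may be random.

For integers $1\le p<m-1$, let $G_{m,p}$ be the event that $d_i\xi_{m+i}^2\le\Lambda^{-3p}$ for all $-p\le i\le3p$. The numbers $x_i=(\Lambda^{-3p}/d_i)^{1/2}$ are at most 1 for these $i$. Their product is $\Lambda^{-3p^2}$, because
$$\sum_{i=0}^{3p}(3p-i)+\sum_{i=1}^p(3p-3i)=6p^2.$$
Since $x/4\le\mathbb P(|\xi_1|\le x)\le x$ for $0\le x\le1$, we get
$$4^{-4p-1}\Lambda^{-3p^2}\le\mathbb P(G_{m,p})\le\Lambda^{-3p^2}.\tag{14}$$
Let $J$ be the largest index with $\lambda_J\ge\alpha_M$, so that $\ln J\sim\ln\ln(1/\alpha_M)$. Fix $0<\varepsilon<1$.

*Upper bound.* Take $p=p_m=\big\lceil\sqrt{(1+\varepsilon)\ln m/(3\ln\Lambda)}\,\big\rceil$. The inequality $\Phi_m\le\Lambda^{-3p}$ implies $G_{m,p}$, which has probability at most $m^{-1-\varepsilon}$. Hence almost surely $\Phi_m>\Lambda^{-3p}$ for all large $m$. By (13), $\varphi(\alpha)\to\infty$, and therefore
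$$\|u_\alpha\|\sim\delta n(\alpha),\qquad\psi_Q(\alpha)\sim\delta\varphi(\alpha)\qquad(\alpha\to0).\tag{15}$$
For $i\ge-p$ we have $\Lambda^{-|i|}\le\Lambda^{2p}d_i$. Thus
$$N_m\le\Lambda^{2p}\Phi_m+O(\Lambda^{-p}\ln m)=O(\Lambda^{2p}\ln m)\,\Phi_m .$$
Lemma 2 with $X=\{0\}$ now gives
$$\Gamma_K\le1+\sup_{\alpha\in\Omega}\frac{\|u_\alpha\|}{\psi_Q(\alpha)}=O\big(\Lambda^{p_J}\sqrt{\ln J}\big).\tag{16}$$

*Lower bound.* Now take $p=\big\lfloor\sqrt{(1-\varepsilon)\ln J/(3\ln\Lambda)}\big\rfloor$. Call $m$ exceptional if $G_{m,p}$ occurs and $|\xi_{m-p-1}|\ge1$. By (14), this has probability at least $J^{-1+\varepsilon-o(1)}$. These events are independent when $m$ runs over multiples of $4p+2$.

Consider the $K+1$ ranges
$$\frac{2l-1}{2K+2}J\le m\le\frac{2l}{2K+2}J,\qquad l=1,\dots,K+1.$$
Each contains $J^{1-o(1)}$ such multiples. For large $J$, the probability that some range has no exceptional index is at most $(K+1)\exp(-J^{\varepsilon/2})$. This is summable in $J$. So almost surely, for all large $J$, each range contains an exceptional index $m_l$.

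At such an index $m$,
$$\Phi_m\le\Lambda^{-3p}\big(4p+1+O(\ln J)\big),\qquad\Lambda^{-p-1}\le N_m=O(\ln J).$$
Put $\beta_l=\lambda_{m_l}$, which lies in $\Omega$ for large $J$. By (13) and (15),
$$\|u_{\beta_l}\|\ge3t\,\psi_Q(\beta_l),\qquad t=c'\Lambda^p/\sqrt{\ln J},$$
where $c'>0$ does not depend on $J$. Since $m_{l+1}-m_l\ge J/(2K+2)$, the same relations give $\|u_{\beta_{l+1}}\|\ge2\|u_{\beta_l}\|$ for large $J$. Hence, for $l\ne l'$,
$$\|u_{\beta_l}-u_{\beta_{l'}}\|\ge\tfrac13\big(\|u_{\beta_l}\|+\|u_{\beta_{l'}}\|\big).$$
So (2) holds, and $\Gamma_K\ge t/2$.

Taking logarithms here and in (16), and letting $\varepsilon\to0$ along a sequence, proves the first claim. The second follows from Theorem 1. ∎

We conclude that, relative to $e_1$ and without information about the noise or the solution, no rule can improve the guarantee of the quasi-optimality criterion by more than the factor 3. When this guarantee is poor, a substantially better one requires either such information or several candidates. On a compact parameter set, the numbers $T_K$ show from the data, up to absolute constants, what $K$ candidates can achieve.
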